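# Memory of unlearnt inputs in feed-forward layered neural networks with sequential learning near saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fate of inputs unrelated to the stored patterns is determined for a layered network of binary units at extensive loading and non-zero temperature. The Hebbian plus sequential noise of Metz and Theumann is extended to any fixed aperiodic learning window with non-negative weights, which defines a random walk among the patterns. For infinitely wide layers, the overlap between two runs vanishes with depth unless the walk is transient and the load lies below an explicit temperature-dependent threshold. Below it the noise acquires long-range order, and the overlap of correlated inputs does not tend to zero, although no pattern is retrieved. For transient windows with a power-law spectral edge, this phase is solved for depths that grow with the width $N$ up to $\exp(N^\epsilon)$, apart from one crossover scale. Well before the crossover the output overlap is a strictly increasing function of the input overlap. Well after it each run is locked into one of two states, with an explicit joint law.

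## 1. Introduction

The layered network of Domany, Kinzel and Meir [1] is one of the few associative memories whose dynamics can be solved near saturation. Metz and Theumann [2,3] added a sequential term to its learning rule. The variance of the noise is then the first member of an infinite hierarchy of correlations between overlaps with different patterns. They found numerically that the distant correlations are negligible, and left open why this is so and whether it must always be.

When no pattern is retrieved, these networks are said to be in a spin-glass phase. We ask whether anything is frozen in that phase: can a deep layer still depend on an input that the network never learnt?

Earlier work suggests that it cannot. Derrida and Meir [4] found that nearby configurations separate in the Hebbian layered network. Düring, Coolen and Sherrington [5] found no spin-glass order at non-zero temperature in the closely related recurrent network with a purely sequential rule. In deep networks with independent weights, the covariance produced by two inputs approaches a fixed point, and does so slowly only near a critical line [6]. Criticality without tuning has recently been obtained by adding homeostatic plasticity or a normalizing circuit [7]. The dependence of the noise on the spectrum of the learning rule has been studied for recurrent networks, with applications to orthogonal couplings between patterns [8].

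The purpose of this paper is to show that the answer can be positive, with fixed synapses and in spite of thermal noise on every layer. For infinitely wide layers this happens exactly when the distant correlations in the hierarchy fail to vanish. It never happens for the nearest-neighbor rule of Ref. [2]. It does happen, at low enough load and temperature, if each pattern lies on three crossing sequences, or on one sequence learnt with a window that decays as a power slower than the inverse square.

The mechanism has two known relatives. The zero-temperature form of our recursion for a single run is Kingman's model of selection and mutation [9], whose condensation was analyzed through a defective renewal equation by Dereich and Mörters [10]. A persistent overlap between two copies with independent noise is known for coarsening in the spherical model [11]. We borrow both ideas. What is added here is their occurrence in the layered network, the solution of the non-linear problem for two runs, and proofs for the microscopic model with binary patterns when depth and width grow together.

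Section 2 defines the model. In Sec. 3 we derive the recursion relations and find all their bounded two-sided solutions. Section 4 contains the two main theorems, and Sec. 5 discusses them.

## 2. The model

Each layer $l=0,1,\dots$ has $N$ units $\sigma_i(l)=\pm1$ and $p=m^d$ patterns, labeled by $\mu\in(\mathbb Z/m\mathbb Z)^d$. We assume $\alpha_N=p/N\to\alpha\in(0,\infty)$. All pattern components are independent unbiased signs, and $\xi_i(l)\in\mathbb R^p$ collects those at unit $i$. The units of a layer are updated independently according to

$$\mathrm{Prob}[\sigma_i(l+1)=\pm1]=\tfrac12\Big[1\pm\phi\Big(\sum_jJ_{ij}(l)\sigma_j(l)\Big)\Big],\qquad \phi(h)=\tanh\beta h, \tag{1}$$

with $T=1/\beta>0$. The learning rule is

$$J_{ij}(l)=\frac1N\,\xi_i(l+1)\cdot B\,\xi_j(l),\qquad B=\sum_{r\in\mathbb Z^d}b_rS^r, \tag{2}$$

where $S^r$ shifts the pattern label by $r$. The *window* $(b_r)$ is a probability distribution independent of $N$. We omit the finite block of condensed patterns of Ref. [2], since no pattern will be stimulated. The matrix $B$ does not increase the Euclidean norm $|\cdot|$ or the maximum norm $\|\cdot\|_\infty$. Both $B$ and $B^T$ fix $e=p^{-1/2}(1,\dots,1)$.

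Let $d\theta$ be normalized Lebesgue measure on the torus $[-\pi,\pi]^d$, and put

$$\lambda(\theta)=\Big|\sum_rb_re^{ir\cdot\theta}\Big|^2=\sum_r\lambda_re^{ir\cdot\theta},\qquad P_k=\int\lambda^k\,d\theta,\qquad W=\sum_{k\ge1}P_k. \tag{3}$$

We always assume aperiodicity: $\lambda(\theta)<1$ for $\theta\neq0$. The $P_k$ are the return probabilities of a random walk with step distribution $(\lambda_r)$, so $W<\infty$ means that this walk is transient. Note that $P_k^{1/k}\to1$. We call the window *regular* if

$$c|\theta|^s\le1-\lambda(\theta)\le C|\theta|^s\quad\text{for some }0<s<d, \tag{4}$$

which implies transience. Here and below $c$ and $C$ are positive constants that may depend on $\alpha$, $T$ and the window.

There are two basic examples.

* A Hebbian term plus $d$ crossing sequences has $b_0=b\in(0,1)$ and weight $(1-b)/d$ on each of the $d$ basis vectors. The case $d=1$ is that of Ref. [2]. This window has $W=\infty$ for $d\le2$, and is regular with $s=2$ for $d\ge3$.
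* A single sequence with a long window has $d=1$ and $b_r\propto(r+1)^{-1-s}$ for $r\ge0$. Then $\lambda_r$ is of order $|r|^{-1-s}$. This window is regular for $s<1$ and has $W=\infty$ for $s\ge1$.

We make two runs, $a=1,2$, with the same synapses and independent thermal noise. Their inputs are chosen independently of the patterns. The overlaps and the width of the noise are

$$M^a(l)=\frac1N\sum_i\xi_i(l)\sigma^a_i(l),\qquad w^a(l)=BM^a(l),\qquad\Delta^a(l)=|w^a(l)|, \tag{5}$$

so that the local field on the next layer is $\xi_i(l+1)\cdot w^a(l)$. The order parameters are

$$C_r^{aa'}(l)=w^a(l)\cdot S^rw^{a'}(l),\qquad Q_N^{aa'}(l)=\frac1N\sum_i\sigma_i^a(l)\sigma_i^{a'}(l). \tag{6}$$

We write $Q_N=Q_N^{12}$, assume $Q_N(0)\to Q_0$, and drop the index $a$ when only one run is involved. For equal inputs, the thermal average of $Q_N(l)$ is the Edwards–Anderson parameter $N^{-1}\sum_i\langle\sigma_i(l)\rangle^2$, in which the noise on *all* layers is averaged.

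With $Dz$ the standard Gaussian measure, define

$$q(\Delta)=\int Dz\,\phi(\Delta z)^2,\qquad K(\Delta)=\beta[1-q(\Delta)],\qquad\psi(\Delta)=\Delta^2K(\Delta)^2. \tag{7}$$

The function $q$ is the spin-glass parameter of Ref. [2], which averages over the last update only. The gain $K$ decreases strictly from $\beta$ to $0$. Since $\Delta K=\int Dz\,z\,\phi(\Delta z)$, the function $\psi$ increases from $0$ to $2/\pi$.

Let $\Delta_*$ solve $K(\Delta_*)=1$ if $T<1$, and put $\Delta_*=0$ otherwise. The threshold and two related quantities are

$$\alpha_*=\frac{\Delta_*^2}{W},\qquad g=\max(\Delta_*^2-\alpha W,\,0),\qquad A=\min(\alpha/\alpha_*,\,1). \tag{8}$$

Thus $\alpha_*>0$ exactly when $T<1$ and the walk is transient.

Finally, let $f_\Delta(\chi)=\mathbb E\,\phi(\Delta z_1)\phi(\Delta z_2)$, where $z_1,z_2$ are standard Gaussians with correlation $\chi$. By the Hermite expansion, $f_\Delta$ is an odd power series with non-negative coefficients. It satisfies $f'_\Delta(0)=\psi(\Delta)$ and $f_\Delta(1)=q(\Delta)<1$.

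## 3. Dynamics of the network

Fix $0<\epsilon\le1/22$ and put $t=N^\epsilon$. At finite $N$ we consider only layers $l\le e^t$.

Given the earlier layers, the mean of $M(l+1)$ is $F(w(l))$, where $F(w)=\mathbb E[\xi\,\phi(\xi\cdot w)]$. Bessel's inequality gives $|F|\le1$. For $|w|\le2+\sqrt\alpha$ we have

$$|F^\mu(w)-K(|w|)\,w^\mu|\le C\|w\|_\infty^2\,|w^\mu|. \tag{9}$$

Indeed, averaging over $\xi^\mu$ and expanding gives $F^\mu=w^\mu\,\mathbb E\phi'(\xi\cdot w)+O(|w^\mu|^3)$. Replacing the signs one at a time by Gaussians, which have the same first three moments, changes $\mathbb E\phi'$ by at most $C\sum_\mu(w^\mu)^4$. The same replacement shows that the conditional mean of $Q_N(l+1)$ equals its Gaussian value up to $C\max_a\|w^a(l)\|_\infty^2$.

The fluctuations are $\eta(0)=M(0)$ and $\eta(l+1)=M(l+1)-F(w(l))$. To follow them over many layers we introduce

$$u_0=1,\qquad u_{l+1}=\frac{u_l}{K(\Delta(l))^2},\qquad Y_{n,l}=\sum_{j=n}^l\sqrt{u_j}\,B^{l+1-j}\eta(j). \tag{10}$$

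Note that $u_j$ is determined by the layers before $j$. Let $P_k^N=p^{-1}\|B^k\|^2_{\rm HS}$. This is the squared norm of each row of $B^k$, and also the average of $\lambda^k$ over the $p$ allowed wave vectors. Put

$$U_{n,l}=\sum_{j=n}^lu_j,\qquad V^k_{n,l}=\alpha_N\sum_{j=n}^lP^N_{k+l+1-j}\,u_j .$$

**Lemma 1.** *There is an event $\mathcal G$, of probability tending to one, on which the following hold for both runs, all shifts $r$, all $0\le k\le N$, and all $n\le l\le e^t$ with $l-n\le N$.*

*(i) The quantities*

$$\|\eta^a(l)\|_\infty,\qquad\eta^a(l)\cdot S^r\eta^{a'}(l)-\alpha_NQ_N^{aa'}(l)\,\delta_{r,0}$$

*are at most $Ct/\sqrt N$ in modulus, with $r$ read modulo $m$. For $l\ge1$ so are $\eta^a(l)\cdot S^rw^{a'}(l-1)$ and the deviation of $Q_N(l)$ from its conditional mean. In particular $\Delta^a(l)\le2+\sqrt\alpha$.*

*(ii) The accumulated fluctuations satisfy*

$$\Big|\,|B^kY_{n,l}|-\sqrt{V^k_{n,l}}\,\Big|\le Ct\sqrt{U_{n,l}/N}, \tag{11}$$

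$$|e\cdot Y_{n,l}|\le Ct\sqrt{U_{n,l}/N},\qquad\|Y_{n,l}\|_\infty\le Ct\sqrt{V^0_{n,l}/N}. \tag{12}$$

*Proof.* Write $\eta(j)=N^{-1}\sum_i\zeta_{ji}$, where $\zeta_{ji}$ is $\xi_i(j)\sigma_i(j)$ minus its conditional mean. Reveal the units one at a time, layer after layer. Since $|v\cdot\xi\sigma|=|v\cdot\xi|$, each $\zeta$ has conditional covariance at most the identity and satisfies $\mathbb Ee^{v\cdot\zeta}\le e^{C|v|^2}$.

Let $Z=\sum v_{ji}\cdot\zeta_{ji}$ with predictable vectors $v_{ji}$. For each real $\kappa$, the process $\exp(\kappa Z-C\kappa^2\sum|v|^2)$ is a supermartingale. Apply the maximal inequality at level $e^{t^2}$ for all $\kappa=\pm2^h$ with integer $|h|\le N^2$. Outside an event of probability $CN^2e^{-t^2}$, every partial sum then obeys

$$|Z|\le CtX\quad\text{whenever}\quad\textstyle\sum|v|^2\le X^2\ \text{ and }\ |\log_2X|\le N^2/2. \tag{13}$$

The bound $X$ may be random. We normalize $u_n=1$. The restriction on $\log_2X$ then holds in every use below, because $c/\sqrt N\le K\le\beta$ and $l-n\le N$. Both inequalities in (12) are direct applications of (13).

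We also use the concentration inequality of Ref. [12], Theorem 2.1. For a fixed matrix $G$ of operator norm at most one, it states that

$$\mathrm{Prob}\big(\big||G\xi|-\|G\|_{\rm HS}\big|>t\big)\le2e^{-ct^2}. \tag{14}$$

Now $B^kY_{n,l}$ is a sum of increments $N^{-1}\sqrt{u_j}\,B^{k+l+1-j}\zeta_{ji}$. Let $\Sigma^2$ be the sum of their squared norms, $X_*$ the largest norm of a partial sum, and $\Omega=t\sqrt{U_{n,l}/N}$. By (14), $|F|\le1$ and the triangle inequality, $|\Sigma-\sqrt{V^k_{n,l}}|\le2\Omega$.

In the squared norm of a partial sum the cross terms form a martingale, which (13) bounds by $C\Omega(X_*+\Omega)$. This gives first $X_*\le\Sigma+C\Omega$, and then $\big||B^kY_{n,l}|^2-\Sigma^2\big|\le C\Omega(\Sigma+\Omega)$. Equation (11) follows.

The same argument on a single layer, without the matrix $B$, bounds the partial sums of $\eta(l)$ by a constant. By (13), the cross terms of $\eta^a\cdot S^r\eta^{a'}$ are therefore $O(t/\sqrt N)$. Its diagonal terms are $N^{-2}[\sigma_i^a\sigma_i^{a'}\,\xi_i\cdot S^r\xi_i+O(\sqrt p)]$, and (14) with $G=(1+S^r)/2$ gives $\xi\cdot S^r\xi=p\,\delta_{r,0}+O(t\sqrt p)$. This proves the second estimate in (i), and hence $\Delta\le1+|\eta|\le2+\sqrt\alpha$. The other estimates in (i) follow from (13) and Hoeffding's inequality.

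The number of exceptional events is at most $e^tN^C$, so their total probability vanishes. ∎

Let $\tau$ be the first layer at which $\max_a\|w^a(l)\|_\infty>t^4/\sqrt N$, or at which an estimate of Lemma 1 with upper index $l$ fails. This is a stopping time. On $\mathcal G$, Eq. (9) gives

$$\|w(l+1)\|_\infty\le\|M(l+1)\|_\infty\le[K(\Delta(l))+o(1)]\,\|w(l)\|_\infty+Ct/\sqrt N\qquad(l<\tau). \tag{15}$$

Hence $\tau$ exceeds any fixed number with probability tending to one.

Before $\tau$ we may insert (9) and Lemma 1(i) into (6). Up to errors that vanish uniformly in $l$, we obtain for each fixed $r$

$$C_r^{aa'}(l+1)=\alpha\,Q^{aa'}_{l+1}\lambda_r+K(\Delta^a_l)K(\Delta^{a'}_l)\sum_{r'}\lambda_{r'}C^{aa'}_{r+r'}(l).$$

For $a=a'$ and the window of Ref. [2], this is the hierarchy found there, where $C_r$ is written $C_r^2$.

Write $C_r^{aa'}(l)=\int e^{ir\cdot\theta}d\Gamma_l^{aa'}$, where $\Gamma_l$ is a positive semidefinite matrix of measures on the torus. The limiting dynamics is

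$$\Gamma^{aa'}_{l+1}=\lambda\,\big[\alpha\,Q^{aa'}_{l+1}\,d\theta+K(\Delta^a_l)K(\Delta_l^{a'})\,\Gamma_l^{aa'}\big],\qquad Q_{l+1}=\mathbb E\,\phi(h^1)\phi(h^2). \tag{16}$$

Here $Q^{aa}=1$, and $(h^1,h^2)$ is a centered Gaussian pair whose covariance matrix is the total mass of $\Gamma_l$. Forward iterates are bounded, since $\Delta_{l+1}^2\le\alpha+\psi(\Delta_l)$.

At fixed $l$ the network therefore converges in probability to the solution of (16) that starts from $\Gamma_0^{aa'}=\alpha Q_0^{aa'}\lambda\,d\theta$. We mark this solution by bars. Both runs have the same $\bar\Delta_l$ and $\bar u_l$, and iteration from $\bar u_0=1$, $\bar Q_0=Q_0$ gives

$$\begin{aligned}\bar u_l\bar\Delta_l^2&=\alpha\sum_{j=0}^lP_{l+1-j}\,\bar u_j,&\bar u_{l+1}&=\bar u_l/K(\bar\Delta_l)^2,\\ \bar u_l\bar\Delta_l^2\,\bar\chi_l&=\alpha\sum_{j=0}^lP_{l+1-j}\,\bar u_j\bar Q_j,\qquad&\bar Q_{l+1}&=f_{\bar\Delta_l}(\bar\chi_l).\end{aligned} \tag{17}$$

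Deep layers are described by solutions of (16) that are defined and bounded for all $l\in\mathbb Z$. We classify these by a translation and maximum argument, in the manner of Choquet and Deny [13].

**Lemma 2.** *Every bounded two-sided solution of (16) is stationary, and both runs have the same width $\Delta_\infty$. If $\alpha\le\alpha_*$, then $\Delta_\infty=\Delta_*$. If $\alpha>\alpha_*$, then $\Delta_\infty$ is the unique solution with $K<1$ of $\Delta^2=\alpha\sum_{k\ge0}P_{k+1}K(\Delta)^{2k}$. With $K_\infty=K(\Delta_\infty)$,*

$$\Gamma^{aa'}=\frac{\alpha\,Q^{aa'}\lambda}{1-K_\infty^2\lambda}\,d\theta+g\,\rho^{aa'}\delta_0, \tag{18}$$

*where $\rho^{aa}=1$ and $\rho^{12}=\rho$ is some number in $[-1,1]$. The overlap is $Q=\Phi(\rho)$, the unique solution in $[-1,1]$ of*

$$Q=f_{\Delta_\infty}\big(AQ+(1-A)\rho\big). \tag{19}$$

*For $\alpha\ge\alpha_*$ one has $\Phi\equiv0$. For $\alpha<\alpha_*$ the function $\Phi$ is odd, continuous and strictly increasing.*

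*Proof.* Consider one run, and define $u_l$ for all $l\in\mathbb Z$ as in (10). Iterating (16) gives

$$u_l\Gamma_l=\alpha\sum_{k=0}^{n-1}u_{l-k}\lambda^{k+1}d\theta+\lambda^nu_{l-n}\Gamma_{l-n}.$$

So $\sum_kP_{k+1}u_{l-k}<\infty$. As $n\to\infty$, the last term decreases to a measure $G_l$ that satisfies $G_{l+1}=\lambda G_l$.

If $G_l$ had mass away from $\theta=0$, the mass of $G_{l-k}$, and hence $u_{l-k}$, would grow exponentially in $k$. Since $P_k^{1/k}\to1$, the series would diverge. Thus $G_l=\gamma\delta_0$ with a constant $\gamma\ge0$, and

$$u_l\Delta_l^2=\gamma+\alpha\sum_{k\ge0}P_{k+1}u_{l-k}. \tag{20}$$

With $\kappa=K(\Delta_0)^2$, the cases $l=-1$ and $l=0$ of (20) give

$$\psi(\Delta_{-1})-\psi(\Delta_0)=(1-\kappa)\gamma+\alpha\sum_{k\ge0}P_{k+1}\,(u_{-k-1}-\kappa u_{-k}). \tag{21}$$

Let $\kappa_+$ and $\kappa_-$ be the supremum and infimum of $K(\Delta_l)^2=u_l/u_{l+1}$. Weak limits of translates are again bounded solutions, so one of them attains $\kappa_+$ at $l=0$. For that solution the left side of (21) is non-negative and every term in the sum is non-positive. Also $(1-\kappa)\gamma\le0$, because $\kappa<1$ would give $u_{-k}\to0$, and hence $\gamma=0$ by (20). All the terms must therefore vanish. This gives $u_{-k}=\kappa_+^k$, and convergence of (20) forces $\kappa_+\le1$.

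For a solution that attains $\kappa_-\le1$ at $l=0$, all the signs are reversed and the terms vanish again. Both $\kappa_+$ and $\kappa_-$ thus solve

$$\Delta^2=\gamma+\alpha\sum_{k\ge0}P_{k+1}\kappa^k,\qquad\kappa=K(\Delta)^2\le1,\qquad\gamma\ge0,\qquad(1-\kappa)\gamma=0.$$

If $\kappa=1$, then $\Delta=\Delta_*$, $\alpha\le\alpha_*$ and $\gamma=g$. If $\kappa<1$, then $\Delta_*^2<\Delta^2<\alpha W$, so $\alpha>\alpha_*$. In that case the solution is unique, because the series decreases with $\Delta$. Hence $\kappa_+=\kappa_-$, which proves the statements about one run.

For two runs, iteration gives

$$\Gamma_l^{12}=\alpha\sum_{k=0}^{n-1}K_\infty^{2k}Q_{l-k}\lambda^{k+1}d\theta+(K_\infty^2\lambda)^n\,\Gamma^{12}_{l-n}.$$

By positive semidefiniteness the remainder is dominated by the diagonal one, so its limit is $g\rho\,\delta_0$ with $|\rho|\le1$. By (16), this limit does not depend on $l$. The correlation coefficient of the two fields is therefore

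$$\chi_l=\sum_{k\ge0}a_kf(\chi_{l-k-1})+(1-A)\rho,$$

where $f=f_{\Delta_\infty}$, $a_k\ge0$ and $\sum_ka_k=A$.

By symmetry take $\rho\ge0$, and put $H(\chi)=\chi-Af(\chi)-(1-A)\rho$. This function is negative on $[-1,0)$ and concave on $[0,1]$, with $H(0)\le0<H(1)$. It therefore has a single zero, where it changes sign. Since $f$ is increasing, $H(\sup\chi_l)\le0\le H(\inf\chi_l)$. So $\chi_l$ equals that zero for every $l$. This gives (18) and (19), and the properties of $\Phi$ follow from the single change of sign. ∎

Lemma 2 applies to the finite network as follows. Take any sequence of realizations and layers with $N\to\infty$, $l\to\infty$ and $l<\tau$. Along a subsequence, the order parameters on the layers $l,l-1,l-2,\dots$ converge to a solution of (16), which we continue forward by (16). Consequently $\Delta^a(l)\to\Delta_\infty$ uniformly over such realizations and layers. Likewise $Q_N(l)\to0$ if $\alpha\ge\alpha_*$.

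If $\alpha<\alpha_*$, the product $B^kw^a\cdot B^kw^{a'}$ converges to $\int\lambda^kd\Gamma^{aa'}$. This is within $\alpha\sum_{j>k}P_j$ of $g\rho^{aa'}$. Therefore

$$|B^kw^a(l)|^2-g\to0,\qquad Q_N(l)-\Phi\left(\frac{B^kw^1(l)\cdot B^kw^2(l)}{|B^kw^1(l)|\,|B^kw^2(l)|}\right)\to0, \tag{22}$$

uniformly on $l<\tau$, when first $N,l\to\infty$ and then $k\to\infty$.

## 4. Results

Lemma 2 leaves one number undetermined, the cosine $\rho$ between the slowest modes of the two runs. We show next that it is set by the first layers.

### A. Infinitely wide layers

**Theorem 1.** *Let $T>0$ and $\alpha>0$, and let the window be aperiodic.*

*(a) The noise correlations satisfy $\lim_{|r|\to\infty}\lim_{l\to\infty}\bar C_r^{aa}(l)=g$.*

*(b) If $\alpha\ge\alpha_*$, then $\bar Q_l\to0$ for every $Q_0$. If $\alpha>\alpha_*$, then also $Q_N(L)\to0$ in probability whenever $L=L_N\to\infty$ and $L\le\exp(N^{1/22})$.*

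*(c) If $\alpha<\alpha_*$, there is $c>0$ such that $\limsup_l\bar Q_l\ge c\,Q_0$ for all $Q_0\in[0,1]$.*

*Proof.* Limits of translates of the solution (17) are bounded two-sided solutions. Part (a) follows from (18) and the Riemann–Lebesgue lemma, and the first claim in (b) follows from $\Phi\equiv0$.

If $\alpha>\alpha_*$, the gain is bounded by a constant less than one from some fixed layer until $\tau$. On $\mathcal G$, Eq. (15) then gives $\|w(l)\|_\infty\le Ct/\sqrt N$ for all $l\le\min(\tau,e^t)$. Hence $\tau>e^t$, and the second claim in (b) follows from the end of Sec. 3.

For (c), all the $\bar Q_l$ are non-negative. Keep only the term $j=0$ in the second line of (17) and use $f_\Delta(\chi)\ge\psi(\Delta)\chi$. This gives

$$\bar Q_l\ge\alpha\,Q_0\,P_l/\bar u_l\qquad(l\ge1).$$

It remains to show that $\limsup P_l/\bar u_l>0$. We use a weighting device from the theory of heavy-tailed convolutions [14].

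Fix $A'\in(A,1)$, and put $a_k=A'P_k/W$ and $\delta=(1-A')/3$. Since $\bar u_{l+1}=\bar u_l\bar\Delta_l^2/\psi(\bar\Delta_l)$ and $\psi(\bar\Delta_l)\to\Delta_*^2$, there is $n_0$ such that

$$\bar u_l\le\sum_{k=1}^la_k\bar u_{l-k}\qquad(l\ge n_0).$$

Given $n\ge n_0$, choose $x>0$ with $A'e^{xn}\le A'+\delta$. Because $\sum_ka_ke^{xk}=\infty$, there is $y\ge1$ for which the weights $\vartheta_k=\min(e^{xk},y)$ satisfy $\sum_ka_k\vartheta_k=1-\delta$.

These weights obey $\vartheta_{j+k}\le\vartheta_j\vartheta_k$. Multiplying the last inequality by $\vartheta_l$ and summing gives $\sum_l\vartheta_l\bar u_l\le C$, with $C$ independent of $n$. On the other hand $\sum_{l>n}\vartheta_la_l\ge\delta$. Hence $a_l/\bar u_l\ge\delta/C$ for some $l>n$. ∎

For the rule of Ref. [2] one has $\alpha_*=0$. Without condensed patterns, the Edwards–Anderson parameter thus vanishes with depth at every $T>0$, although $q>0$. Equation (18) also gives the whole hierarchy:

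$$\lim_{l\to\infty}\bar C_r^{aa}(l)=\frac{\alpha}{K_\infty^2}\left[\frac1{v_0v_1}\Big(\frac{v_1-v_0}{v_1+v_0}\Big)^{|r|}-\delta_{r,0}\right],$$

where $v_0^2=1-K_\infty^2$ and $v_1^2=1-(2b-1)^2K_\infty^2$. In this phase, the observed smallness of the distant correlations is therefore an exponential decay.

For three crossing sequences with $b=1/4$, the walk stays put with probability $1/4$ and otherwise moves on the face-centered cubic lattice. Watson's integral [15] gives

$$W=\frac{12\,\Gamma(1/3)^6}{2^{14/3}\pi^4}-1\simeq0.7929 ,$$

where $\Gamma$ now denotes Euler's function. As $T\to0$, the threshold tends to $2/(\pi W)\simeq0.803$.

### B. Depth growing with the width

For regular windows the overlap can be computed, and it is not necessary to take $N\to\infty$ first. Define

$$R=\frac{\sum_{l\ge0}\bar u_l\bar Q_l}{\sum_{l\ge0}\bar u_l},\qquad y^a(l)=e\cdot M^a(l)=e\cdot w^a(l). \tag{23}$$

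**Theorem 2.** *Let the window be regular, $0<T<1$ and $0<\alpha<\alpha_*$, and put $\epsilon=(1-s/d)/22$. The sums in (23) converge, and $R$ is an odd, strictly increasing function of $Q_0$. Let $L=L_N\to\infty$ with $L\le\exp(N^\epsilon)$.*

*(a) If $L/N^{s/d}\to0$, then $Q_N(L)\to\Phi(R)$ in probability. In particular $\bar Q_l\to\Phi(R)$.*

*(b) If $L/N^{s/d}\to\infty$, then*

$$\big(y^1(L),\,y^2(L),\,Q_N(L)\big)\to\big(\sqrt g\,\mathrm{sgn}\,z_1,\ \sqrt g\,\mathrm{sgn}\,z_2,\ \Phi(1)\,\mathrm{sgn}(z_1z_2)\big)$$

*in law, where $z_1,z_2$ are standard Gaussians with correlation $R$.*

*(c) With probability tending to one, neither $y^a$ changes sign between layers $L$ and $\exp(N^\epsilon)$, and no overlap with a single pattern exceeds $CN^{4\epsilon-1/2}$ in modulus up to that depth.*

*Proof.* Put

$$\Lambda=2\lfloor N/(2t^{21})\rfloor\sim t\,N^{s/d},\qquad\omega_k=(k+1)^{-d/s}+N^{-1},\qquad\delta_n=n^{1-d/s}+t^{-4}.$$

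Summing over wave vectors and using (4) gives

$$c\,\omega_k\le P_k^N\le p^{-1}+Ck^{-d/s}\qquad(k\ge1). \tag{24}$$

Consequently $\sum_{k=1}^{\Lambda}P_k^N\to W$. For $l\le3\Lambda$ we also have

$$\sum_{n<j\le l}\omega_j\le C\delta_n,\qquad\sum_{n<j<l-n}\omega_j\,\omega_{l-j}\le C\delta_n\,\omega_l, \tag{25}$$

where the second bound holds because one of $j$ and $l-j$ is at least $l/2$. Let $\Pi$ be the projection orthogonal to $e$. By (24), $\|\Pi B^k\|_{\rm HS}^2=pP_k^N-1$ tends to zero whenever $k/N^{s/d}\to\infty$.

Set $x(l)=\sqrt{u_l}\,w(l)$. By (9) and (10),

$$x(l)=B^{l-n}x(n)+Y_{n+1,l}+\mathcal E_{n,l},\qquad u_{l+1}=|x(l)|^2/\psi(\Delta(l)). \tag{26}$$

In particular $x(l)=Y_{0,l}+\mathcal E_{0,l}$. For $l\le\tau$, the error $\mathcal E_{n,l}$ is at most $Ct^8N^{-1}\sum_{j=n}^{l-1}\|x(j)\|$ in either of our two norms. If also $l-n\le\Lambda$, the Cauchy–Schwarz inequality gives

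$$|\mathcal E_{n,l}|\le t^{-2}\sqrt{U_{n,l}/N},\qquad\|\mathcal E_{n,l}\|_\infty\le t^2N^{-1/2}\sqrt{U_{n,l}/N}. \tag{27}$$

*Step 1: the weights $u_l$ are summable.* Let $\hat u_j=\mathbb E[u_j;\,j\le\tau]$. The stopped increments of $Y$ are orthogonal, so

$$\mathbb E\big[|B^kY_{n,l}|^2;\,l\le\tau\big]\le\alpha_N\sum_{j=n}^lP^N_{k+l+1-j}\,\hat u_j. \tag{28}$$

Fix $A<A'<A''<1$. From some fixed layer $n_0$ until $\tau$, the value $\psi(\Delta(l))$ is as close to $\Delta_*^2$ as we wish. Equations (26)–(28) and $P_k^N\ge1/p$ therefore give, for large $N$,

$$\hat u_l\le\frac{A'}{W}\sum_{j<l}P^N_{l-j}\,\hat u_j\qquad(n_0<l\le\Lambda).$$

We also have $\hat u_j\le C^j$.

Suppose that $\hat u_j\le C_1\omega_j$ for $j<l$. Split the sum into the ranges $j\le n$, $n<j<l-n$ and $j\ge l-n$. Once $l$ and $N$ are large in terms of $n$, these contribute at most $C(n)\omega_l$, $CC_1\delta_n\omega_l$ and $A''C_1\omega_l$, respectively. Choose $n$ so that $C\delta_n+A''$ stays below a constant less than one, and then choose $C_1$ large. Induction gives

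$$\hat u_l\le C_1\omega_l\qquad(l\le\Lambda). \tag{29}$$

By Fatou's lemma $\bar u_l\le C(l+1)^{-d/s}$, so the sums in (23) converge. By (17), the $\bar u_l$ do not depend on $Q_0$, while each $\bar Q_l$ is odd and strictly increasing in $Q_0$. The same is then true of $R$.

*Step 2: the uniform mode freezes.* Let $Z^a(l)=\sqrt N\,e\cdot x^a(l)$. For fixed $n$, this equals $\sum_{j\le n}\sqrt{u^a_j}\,N^{-1/2}\sum_ie\cdot\zeta^a_{ji}$ at $l=n$, up to a vanishing error. On each layer the summands are conditionally independent and have bounded fourth moments.

By (12) and (27), $e\cdot w^a(j-1)\to0$, and hence $e\cdot F(w^a(j-1))\to0$. By Lindeberg's theorem, $e\cdot\xi$ is asymptotically Gaussian and independent of the two local fields. The conditional covariances $\mathbb E[\sigma^a\sigma^{a'}(e\cdot\xi)^2]+o(1)$ therefore tend to $\bar Q_j^{aa'}$. For $j=0$ their average over $i$ is exactly $Q_N^{aa'}(0)$. Applying the central limit theorem layer by layer, $(Z^1(n),Z^2(n))$ converges to a centered Gaussian pair with covariances $\sum_{j\le n}\bar u_j\bar Q_j^{aa'}$.

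By Doob's inequality, (25), (27) and (29), the maximum of $|Z(l)-Z(n)|$ over $n\le l\le\min(\tau,\Lambda)$ has mean square at most $C\delta_n$. Thus $Z(l)$ keeps its sign and stays away from zero on that range, with probability arbitrarily close to one for large $n$.

On $\mathcal G$ we have $Z(l)^2\le CNu_l$, and always $u_l\ge\beta^{-2l}$. Together with (29) and Markov's inequality, this shows that with probability tending to one

$$Nu_l\ge1/t,\qquad U_{0,l}\le t\qquad\text{for all }l\le\min(\tau,\Lambda). \tag{30}$$

*Step 3: no pattern is retrieved before $\Lambda$.* Assume $\mathcal G$ and (30), so that $\sqrt{U_{0,l}/N}\le t\sqrt{u_l}$. Equations (11) and (27) give $\sqrt{V^0_{0,l}}\le Ct^2\sqrt{u_l}$. Then (12) and (27) give

$$\|w(l)\|_\infty\le Ct^3/\sqrt N\qquad\text{for all }l\le\min(\tau,\Lambda).$$

This is below the level that defines $\tau$. Hence $\tau>\Lambda$ with probability tending to one.

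*Step 4: the cosine in (22) for $L\le\Lambda$.* For fixed $n$ write

$$B^nx^a(L)=X^a+B^nY^a_{n+1,L}+B^n\mathcal E^a_{0,L},\qquad X^a=\sum_{j\le n}\sqrt{u_j^a}\,G_j\eta^a(j),$$

with $G_j=B^{L+n+1-j}$. By (25) and (27)–(29), the last two terms have mean square at most $C\delta_n\omega_L$ on $\{L<\tau\}$.

Suppose first that $L/N^{s/d}\to0$. Then $h^2=pP_L^N\to\infty$. Jensen's inequality gives $(P_L^N)^{1+k/L}\le P^N_{L+k}\le P_L^N$, so $\|G_j\|^2_{\rm HS}/h^2\to1$ by (24). We claim that

$$N\,G_j\eta^a(j)\cdot G_{j'}\eta^{a'}(j')=\delta_{jj'}\,\|G_j\|^2_{\rm HS}\,Q_N^{aa'}(j)+O(h),$$

with the error bounded in mean absolute value. The terms that involve two different units, on the same layer or not, have total mean square at most $2h^2$, because each $\zeta$ is centered with covariance at most the identity. For the other terms, use $|F|\le1$ and $\mathrm{Var}\,|G\xi|^2\le2\|G\|_{\rm HS}^2$. This proves the claim.

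It follows that $X^a\cdot X^{a'}/(\alpha P_L^N)\to\sum_{j\le n}\bar u_j\bar Q_j^{aa'}$ in probability. As $n\to\infty$, the cosine in (22) with $k=n$ therefore tends to $R$. This proves (a). The statement about $\bar Q_l$ follows by letting $L$ grow slowly enough.

Suppose next that $L/N^{s/d}\to\infty$. Then $\omega_L\le C/N$, and $\sqrt N\,\Pi X^a\to0$ in probability because $\|\Pi G_j\|_{\rm HS}\to0$. So $\sqrt N\,B^nx^a(L)-Z^a(n)\,e$ tends to zero in probability when first $N\to\infty$ and then $n\to\infty$. Step 2 and (22) now give (b) for $L\le\Lambda$.

*Step 5: depths beyond $\Lambda$.* This step is deterministic on $\mathcal G$. Call a layer $n\ge\Lambda/2$ *settled* if $n<\tau$ and both runs satisfy

$$y(n)^2\ge g/2,\qquad\|w(n)\|_\infty\le t^{7/2}/\sqrt N.$$

By Steps 3 and 4, layer $\Lambda/2$ is settled with probability tending to one.

Let $n$ be settled and rescale the weights so that $u_n=1$. For $n\le l\le\min(\tau,n+\Lambda)$ put $u_l^*=\max_{n\le j\le l}u_j$. Then $t^2U_{n,l}/N=o(u_l^*)$ and $V^0_{n+1,l}\le(\alpha W+o(1))u_l^*$. For $l<\tau$, Eqs. (11), (26) and (27) give

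$$\sqrt{u_{l+1}}\le C+\big(\sqrt A+o(1)\big)\sqrt{u_l^*}.$$

Since $A<1$, we obtain $u_l\le C$ throughout this range.

Equations (12) and (27) now give

$$\sqrt{u_l}\,y(l)=y(n)+o(1),\qquad\|x(l)\|_\infty\le\|B^{l-n}w(n)\|_\infty+Ct/\sqrt N.$$

The first relation shows that $y$ keeps its sign and that $u_l\ge c$. The second then gives $\|w(l)\|_\infty\le Ct^{7/2}/\sqrt N$, so $\tau>n+\Lambda$.

For $\Lambda/2\le l-n\le\Lambda$ we have moreover $\|B^{l-n}w(n)\|_\infty\le C\sqrt{P^N_{l-n}}\le C/\sqrt N$. For fixed $k$, Eqs. (11), (25) and (26) give $|\Pi B^kw(l)|^2\le C\delta_k+o(1)$. By (22),

$$y^a(l)^2=g+o(1),\qquad Q_N(l)=\Phi(1)\,\mathrm{sgn}\big(y^1(l)y^2(l)\big)+o(1),$$

and all these layers are settled.

None of the constants or error terms depends on $n$. Starting at $n=\Lambda/2$ and advancing by $\Lambda/2$, we cover every layer from $\Lambda$ to $e^t$ with unchanged signs. This completes (b). Part (c) follows from Step 2, Step 5 and Eq. (15). ∎

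## 5. Discussion and conclusions

Within the class of rules (2), and for infinitely wide layers, three properties have turned out to be equivalent: the inequality $\alpha W<\Delta_*^2$, long-range order in the hierarchy of Metz and Theumann, and the failure of the overlap between correlated unlearnt inputs to vanish with depth.

The reason is that the non-linearity does not allow a stationary noise variance below $\Delta_*^2$, while the recent layers can supply at most $\alpha W$. When this is too little, the gain settles at one, and the deficit $g$ is filled by the slowest modes. For regular windows these modes are inherited from the first layers, with the summable weights $\bar u_l$. The input layer therefore keeps a finite share of them.

A finite network with a regular window then has two regimes. Well before the depth $N^{s/d}$, a single pair of runs determines the input overlap through the invertible function $Q_0\mapsto\Phi(R)$. For equal inputs, $\Phi(R)$ is a strictly positive Edwards–Anderson parameter. Well after that depth, each run has chosen one of two states, and the two choices agree with limiting probability $\frac12+\frac1\pi\arcsin R$. This correlation lasts for at least $\exp(N^\epsilon)$ layers.

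Several cases remain open. We have not treated $T=0$, depths comparable to $N^{s/d}$, or the joint limit of depth and width at $\alpha=\alpha_*$. For transient windows that are not regular, we have bounded only the upper limit of the overlap from below. The exponent $\epsilon$ was not optimized. It would also be of interest to restore the condensed block of Ref. [2] and study how the memory found here competes with retrieval.
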